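\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\cum}{cum}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
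\newcommand{\cV}{\mathcal{V}}
\newcommand{\bS}{\mathbb{S}}

\title{Errors-in-variables regression with unknown error variances:\\ How large an ensemble is needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total least squares requires the ratio of the measurement error variance to the observation error variance. We determine what can be done without this ratio when $p$ dependent observations come with an independent ensemble of $n=o(p)$ noise vectors, as in optimal fingerprinting. The covariance matrix $\Sigma$ of the ensemble is unknown, well conditioned and otherwise unstructured. The error covariance matrix is well conditioned and is a combination of $d$ low powers of $\Sigma$ with unknown matrix coefficients. For Gaussian errors and $n\le p^{1-\epsilon}$, we find an explicit information matrix whose divergence is necessary and sufficient for locally uniformly consistent estimation of the regression coefficients. When it diverges, a closed-form estimator attains the local asymptotic minimax bound, including the constant. For a nondegenerate design this holds for all $n=o(p)$: the required ensemble size is $n\gg p^{1-1/d}$, and the optimal rate is $p^{-1/2}(p/n)^{d/2}$. The estimator keeps its limit law under non-Gaussian errors with summable cumulants, provided that no observation dominates the design. The lower bounds rest on a sharp inequality for the Fisher information of a high dimensional noncentral Gram matrix. In the Gaussian model with a known ratio and a well conditioned design, the same inequality shows that the unprewhitened estimator is locally asymptotically minimax whenever $n=o(p)$.
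\end{abstract}

\section{Introduction}

A linear relation between variables that are all measured with error cannot, in general, be estimated without side information. For independent Gaussian data the slope is not identified \citep{Rei50}. The customary remedy is to treat the error variance ratio as known, which leads to total least squares \citep{Gle81,Ful87}. If the assumed ratio is wrong, that estimator is typically inconsistent.

Optimal fingerprinting \citep{AS03} applies total least squares to $p$ dependent climate observations. It has one further source of data, an ensemble of $n$ control runs, which are noise vectors with an unknown covariance matrix $\Sigma$. \citet{QCC26} asked whether the ensemble should be used to prewhiten the regression. Taking the ratio as known, they showed that neither choice dominates the other. They advised against prewhitening, because their sufficient condition for its validity needs $n\gg p$, whereas in practice $n$ is smaller than $p$. This leaves open what a small ensemble can contribute besides standard errors.

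The known ratio is itself a weak point. It presumes that the climate model reproduces the amplitude of the real variability, and that the simulated covariates have no other source of error. \citet{LL26a,LL26b} question the first presumption. They estimate variance inflation factors from replicate measurements of the covariates, with $n$ proportional to $p$.

We show that a small ensemble can take the place of the ratio, without replicate measurements of the covariates, and we compute the exact price. The error covariance matrix is allowed to be $\sum_{l\in J}\Psi_l\otimes\Sigma^l$ with $d$ unknown matrices $\Psi_l$, where $J\subset\{0,\dots,d\}$. The case $J=\{1\}$ is the fingerprinting model with all error variances and correlations unknown, and $J=\{0,1\}$ adds an unknown white noise component. Although $n=o(p)$ runs are too few to estimate $\Sigma$, they allow quadratic forms in $\Sigma^j$ to be estimated with an effective sample size of order $n^j/p^{j-1}$. The first $d$ forms, $j=0,\dots,d-1$, are used up by the unknown $\Psi_l$, and the later ones determine the regression coefficients. Under boundedness conditions, Theorem~\ref{thm:estimator} combines them into an asymptotically normal estimator with an explicit covariance matrix.

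The harder part is to show that the data contain nothing more. When the orientation of $\Sigma$ is unknown, the problem reduces to the Gram matrix of the observations and the runs. A normal approximation of that matrix is not enough. Even for white noise it holds in total variation only when $n^3/p\to0$ \citep{BDER16,CW19}, which is below the thresholds $p^{1/2},p^{2/3},\dots$ that arise here. Theorem~\ref{thm:fisher} bounds the Fisher information of a Gaussian Gram matrix directly, with the sharp constant, for all $n=o(p)$. For Gaussian errors it yields three conclusions.
\begin{itemize}
\item If $n\le p^{1-\epsilon}$, our estimator, with enough powers included, is locally asymptotically minimax whenever locally uniformly consistent estimation is possible at all (Theorem~\ref{thm:optimal} and Corollary~\ref{cor:threshold}).
\item For a nondegenerate design and $n=o(p)$, such estimation is possible if and only if $n/p^{1-1/d}\to\infty$ (Corollary~\ref{cor:threshold}).
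\item If the ratio is known, the design is well conditioned and $n=o(p)$, no use of the ensemble improves on the unprewhitened estimator in the same minimax sense (Corollary~\ref{cor:known}).
\end{itemize}

Several ingredients come from earlier work. Identification through serial correlation or heteroscedasticity is due to \citet{Mar79}, \citet{Rig03} and \citet{Lew12}, among others. There the time order, the regimes or the variables that drive the variance are observed, whereas here the corresponding object is the eigenbasis of $\Sigma$, which is unknown. \citet{BR87} derived efficiency bounds when identification comes from non-normal covariates. Our moment estimators are symmetrized versions of the cycle and path statistics of \citet{KV17,KV18}; see also \citet{CZZ10}, and \citet{HLP26} for quadratic forms in $\Sigma^{-1}$ when $p>n$. The scale $n^j/p^{j-1}$ already appears in the variance bounds of \citet{KV18}, who also give lower bounds for estimating a residual variance to a fixed accuracy. The removal of incidental parameters by rotation invariance follows \citet{CM09}. To our knowledge, the information inequality, the efficiency bound and the ensemble size thresholds for errors-in-variables regression are new.

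The lower bounds take the worst case over the orientation of $\Sigma$. They do not apply when $\Sigma$ is known to be bandable in the given coordinates, and we do not treat $n$ proportional to $p$. Section~\ref{sec:main} contains the main results and Section~\ref{sec:nongauss} treats non-Gaussian errors. All proofs are in the appendices.

\section{Main results}
\label{sec:main}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $(n)_j=n(n-1)\cdots(n-j+1)$. A sum $\sum^*$ runs over distinct indices in $\{1,\dots,n\}$. The relation $a\lesssim b$ means that $a/b$ is bounded above by a constant, and $a\asymp b$ means that $a\lesssim b\lesssim a$. Limits are taken as $p\to\infty$. All parameters may depend on $p$, while $m$, $d$ and $J$ below are fixed.

We observe the $p\times(m+1)$ matrix $W=(Z,y)$ of measured covariates and responses. With $\cB=(I_m,\beta)$, the model is
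\begin{equation}
\label{eq:model}
W=X\cB+\cE,\qquad E(\cE)=0,\qquad \var(\vecc\cE)=\sum_{l\in J}\Psi_l\otimes\Sigma^l,
\end{equation}
where $J$ is a given subset of $\{0,1,\dots,d\}$ with $d\ge1$ elements. We also observe an ensemble $V=(v_1,\dots,v_n)$, independent of $W$, whose columns are independent and identically distributed with mean zero and covariance matrix $\Sigma$. The coefficient $\beta\in\mathbb{R}^m$, the nonrandom $p\times m$ design $X$, the symmetric matrices $\Psi_l$ and $\Sigma$ are all unknown. \citet{QCC26} study $J=\{1\}$ with $\Psi_1=\diag(\Lambda,1)$ known.

For $j\ge0$, let $\tau_j=\tr(\Sigma^j)/p$, $Q_j=X^T\Sigma^jX/p$, and
\begin{equation}
\label{eq:M}
M_j=\frac1pE(W^T\Sigma^jW)=\cB^TQ_j\cB+\sum_{l\in J}\tau_{j+l}\Psi_l,\qquad
\omega_j=\frac{n^j}{(p\tau_2)^{j-1}}.
\end{equation}
Put $\Gamma=M_1$ and $b=(-\beta^T,1)^T$, so that $\cB b=0$. Let $\cT$ be the $d\times d$ matrix $(\tau_{i+l})_{0\le i<d,\,l\in J}$.

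\begin{condition}
\label{con:bounded}
(i) The ensemble size satisfies $1\le n=o(p)$; and (ii) for a constant $c>1$, the eigenvalues of $\Sigma$ and of $\var(\vecc\cE)$ lie in $[1/c,c]$, and $\|X\|_F^2\le cp$, $\|\beta\|\le c$ and $\|\cT^{-1}\|\le c$.
\end{condition}

\begin{condition}
\label{con:gauss}
The matrices $\cE$ and $V$ are Gaussian.
\end{condition}

A bound on $\cT^{-1}$ is automatic when $d=1$. For $J=\{0,1\}$, it says that the variance $\tau_2-\tau_1^2$ of the eigenvalues of $\Sigma$ stays away from zero. No mixing, sparsity or bandability is assumed. Condition~\ref{con:bounded} implies that $\Gamma$ and $\Gamma^{-1}$ are bounded and that $\omega_{j+1}=o(\omega_j)$.

For $j\ge d$, let $c_{j0},\dots,c_{j,d-1}$ solve the linear equations
\begin{equation}
\label{eq:c}
\sum_{i<d}c_{ji}\tau_{i+l}=\tau_{j+l}\qquad(l\in J).
\end{equation}
These coefficients remove every $\Psi_l$ from \eqref{eq:M}:
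\begin{equation}
\label{eq:D}
D_j:=M_j-\sum_{i<d}c_{ji}M_i=\cB^T\Delta_j\cB,\qquad \Delta_j:=Q_j-\sum_{i<d}c_{ji}Q_i.
\end{equation}
Hence $D_jb=0$. The matrix $\Delta_j$ measures how differently the design and the errors are spread over the spectrum of $\Sigma$. For $J=\{1\}$ it equals $Q_j-(\tau_{j+1}/\tau_1)Q_0$. For a fixed integer $K\ge d$, define the information matrix
\begin{equation}
\label{eq:I}
\cI_K=\frac{1}{b^T\Gamma b}\sum_{j=d}^K\omega_j\,\Delta_j\cB\Gamma^{-1}\cB^T\Delta_j .
\end{equation}

To construct an estimator, let $\hat\Sigma_0=I_p$, and estimate $\Sigma^j$ without bias by
\[
\hat\Sigma_j=\frac1{(n)_j}\sum\nolimits^*v_{i_1}v_{i_1}^Tv_{i_2}v_{i_2}^T\cdots v_{i_j}v_{i_j}^T\qquad(j\ge1).
\]
Put $\hat\tau_j=\tr(\hat\Sigma_j)/p$ and $\hat M_j=W^T\hat\Sigma_jW/p$. Substituting these in \eqref{eq:M}--\eqref{eq:D} gives $\hat\omega_j$, $\hat c_{ji}$ and $\hat D_j$. Define
\begin{equation}
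\label{eq:estimator}
\begin{pmatrix}H_{zz}&H_{zy}\\H_{yz}&H_{yy}\end{pmatrix}
=\sum_{j=d}^K\hat\omega_j\hat D_j\hat M_1^{-1}\hat D_j,\qquad
\hat\beta_K=H_{zz}^{-1}H_{zy},\qquad
\hat\cI_K=\frac{H_{zz}}{\hat b^T\hat M_1\hat b},
\end{equation}
where $H_{zz}$ is $m\times m$ and $\hat b=(-\hat\beta_K^T,1)^T$. We set $\hat\beta_K=0$ if it is undefined. This is a generalized method of moments estimator \citep{Han82} for the equations $D_jb=0$. It depends on the data only through the Gram matrix $S=(W,V)^T(W,V)$, so no $p\times p$ matrix has to be formed.

\begin{theorem}
\label{thm:estimator}
Suppose that Conditions~\ref{con:bounded} and \ref{con:gauss} hold for Model~\eqref{eq:model} and that $\lambda_{\min}(\cI_K)\to\infty$. Then the quantities in \eqref{eq:estimator} are defined with probability tending to one, and
\[
\cI_K^{1/2}(\hat\beta_K-\beta)\overset{d}{\to}N(0,I_m),\qquad
\cI_K^{-1/2}\hat\cI_K\cI_K^{-1/2}\overset{P}{\to}I_m.
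\]
In particular, $(\hat\beta_K-\beta)^T\hat\cI_K(\hat\beta_K-\beta)$ converges in distribution to $\chi^2_m$.
\end{theorem}

The user need not know which $\Delta_j$ are nonzero, and different linear combinations of $\beta$ may be estimated at different rates. Since the parameter sequence is arbitrary, the convergence is uniform over classes with a common $c$ on which $\lambda_{\min}(\cI_K)$ diverges uniformly.

The next result is the main tool for the converse. It allows a general Gaussian law for the rows of $W$ in the eigenbasis of $\Sigma$. We keep the definitions $M_j=E(W^T\Sigma^jW)/p$ and $\Gamma=M_1$, and a dot denotes a derivative in $t$.

\begin{theorem}
\label{thm:fisher}
Let $\Sigma=\diag(\lambda_1,\dots,\lambda_p)$, let the ensemble be Gaussian, and let $1\le n=o(p)$. Let $W$, independent of the ensemble, have independent rows $N(\mu_i(t),\Phi_i(t))$, where $\mu_i$ and $\Phi_i$ are continuously differentiable in a scalar $t$. Suppose that, at a given $t$, all $\lambda_i$ and all eigenvalues of the $\Phi_i$ lie in $[1/c,c]$, $\|\dot\Phi_i\|\le c$, and $\sum_i(\|\mu_i\|^2+\|\dot\mu_i\|^2)\le cp$. Put
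\[
\cF_0=\sup_{\Theta=\Theta^T\ne0}\frac{\{p\tr(\dot M_0\Theta)\}^2}{\var\{\tr(\Theta W^TW)\}},\qquad
\cF_j=\frac{\omega_j}2\big\|\Gamma^{-1/2}\dot M_j\Gamma^{-1/2}\big\|_F^2\quad(j\ge1).
\]
Then, for every fixed $K\ge0$ and $\epsilon>0$, the Fisher information $\cF(t)$ of $S$ satisfies
\[
\cF(t)\le(1+\epsilon)\sum_{j=0}^K\cF_j+C_0(1+\omega_{K+1})
\]
for all large $p$, uniformly over the parameters described. The constant $C_0$ depends only on $c$, $m$, $K$ and $\epsilon$.
\end{theorem}

For $j\ge1$, $\cF_j$ is the information in one observation of $M_j$ corrupted by symmetric Gaussian noise of scale $\omega_j^{-1/2}$. Lemma~\ref{lem:clt} shows that the $\hat M_j$ have exactly these errors, independently in the limit.

\subsection{Optimality in statistical efficiency}

Given a parameter that satisfies Condition~\ref{con:bounded}, we construct a least favourable family through it. Let $g=\Gamma b/(b^T\Gamma b)$, and let $g_z$ consist of its first $m$ entries. For small $\theta\in\mathbb{R}^m$, set
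\begin{equation}
\label{eq:family}
R_\theta=I_m+\theta g_z^T,\qquad X_\theta=XR_\theta,\qquad
\beta_\theta=\beta+\frac{\theta}{1+g_z^T\theta}.
\end{equation}
Since $g^Tb=1$, we have $X_\theta(I_m,\beta_\theta)=X\cB_\theta$ with $\cB_\theta=\cB+\theta g^T$. Define $\Psi_{l,\theta}$ by
\begin{equation}
\label{eq:Psi}
\sum_{l\in J}\tau_{i+l}(\Psi_{l,\theta}-\Psi_l)=\cB^TQ_i\cB-\cB_\theta^TQ_i\cB_\theta\qquad(0\le i<d),
\end{equation}
which keeps $M_0,\dots,M_{d-1}$ unchanged. There is a constant $\delta_0>0$ such that, for $\|\theta\|\le\delta_0$, we have $\|\theta g_z^T\|\le1/2$ and Condition~\ref{con:bounded} holds with $2c$ in place of $c$.

For an orthogonal $p\times p$ matrix $O$, let $P_{\theta,O}$ be the Gaussian law with parameters $\beta_\theta$, $OX_\theta$, $\Psi_{l,\theta}$ and $O\Sigma O^T$. Let $\cP_\delta$ be the set of these laws with $\|\theta\|\le\delta$, where $0<\delta\le\delta_0$ is fixed. An estimator $\tilde\beta$ is uniformly consistent on $\cP_\delta$ if $\sup_{\cP_\delta}P_{\theta,O}(\|\tilde\beta-\beta_\theta\|>\epsilon)\to0$ for every $\epsilon>0$. For any sequence of nonzero vectors $\ell\in\mathbb{R}^m$ and a fixed $u>0$, define the local risk
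\[
r_u(\tilde\beta)=\sup_{\theta^T\cI_K\theta\le u^2}\ \sup_O\
E_{\theta,O}\min\Big\{9u^2,\ \frac{(\ell^T\tilde\beta-\ell^T\beta_\theta)^2}{\ell^T\cI_K^{-1}\ell}\Big\}.
\]
In the lower bounds, $\tilde\beta$ may use every feature of the model except $\theta$ and $O$. In particular, it may use the spectrum of $\Sigma$.

\begin{theorem}
\label{thm:optimal}
Suppose that Conditions~\ref{con:bounded} and \ref{con:gauss} hold for Model~\eqref{eq:model}, and fix $K\ge d$.

(i) If $\lambda_{\min}(\cI_K)/(1+\omega_{K+1})\to\infty$, then for every $\ell$ and $u$,
\begin{equation}
\label{eq:lam}
\liminf_{p\to\infty}\ \inf_{\tilde\beta}r_u(\tilde\beta)\ge\frac{u^2}{u^2+\pi^2}
\qquad\text{and}\qquad
\limsup_{p\to\infty}r_u(\hat\beta_K)\le1,
\end{equation}
where the infimum is over all estimators.

(ii) If $\lambda_{\min}(\cI_K)\to\infty$, then $\hat\beta_K$ is uniformly consistent on $\cP_\delta$. If $\liminf\{\lambda_{\min}(\cI_K)+\omega_{K+1}\}<\infty$, then no estimator is uniformly consistent on $\cP_\delta$.
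\end{theorem}

The two bounds in \eqref{eq:lam} agree as $u\to\infty$. We call an estimator with this property efficient.

The family above changes the correlation between the measurement and observation errors. Knowing that they are uncorrelated does not help in general. Take $J=\{1\}$ and an error covariance matrix $\diag(\Lambda,\sigma^2)\otimes\Sigma$, and let the true covariates be $X+X'$ with an independent random part $\vecc X'\sim N(0,\Xi\otimes\Sigma)$. Then \eqref{eq:model} holds with $\Psi_1=\cB^T\Xi\cB+\diag(\Lambda,\sigma^2)$. If $\beta\ne0$ and $\Xi$, $\Lambda$ and $\sigma^2$ are fixed and positive definite, every nearby pair $(\beta,\Psi_1)$ has this form: choose $\Xi$ to match the off-diagonal block $\Xi\beta$, and then solve for $\Lambda$ and $\sigma^2$. The lower bounds therefore also hold in this model.

For comparison, Theorem~\ref{thm:fisher} also gives the bound when the ratio is known. Let
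\[
\Omega=(1+\beta^T\Lambda\beta)Q_0^{-1}\Big\{Q_1+\tau_2\Big(\Lambda-\frac{\Lambda\beta\beta^T\Lambda}{1+\beta^T\Lambda\beta}\Big)\Big\}Q_0^{-1}
\]
be the covariance matrix that \citet[Theorem~1]{QCC26} obtain for unprewhitened total least squares, here evaluated at finite $p$.

\begin{corollary}
\label{cor:known}
Suppose that Conditions~\ref{con:bounded} and \ref{con:gauss} hold with $J=\{1\}$, that $\Psi_1=\diag(\Lambda,1)$ is known, and that $\|Q_0^{-1}\|\le c$. Define $r_u$ from \eqref{eq:family} with $\Psi_1$ held fixed and with $p\Omega^{-1}$ in place of $\cI_K$. Then \eqref{eq:lam} holds with the unprewhitened total least squares estimator in place of $\hat\beta_K$.
\end{corollary}

At such a parameter, identity \eqref{eq:Omega} below turns \eqref{eq:I} into
\[
\cI_K=p\sum_{j=1}^K\Big(\frac n{p\tau_2}\Big)^j\Delta_jQ_0^{-1}\Omega^{-1}Q_0^{-1}\Delta_j .
\]
The information $p\Omega^{-1}$ for a known ratio is the missing term $j=0$ of this series, with $Q_0$ in the role of $\Delta_0$. For $m=1$ and $\Delta_1$ bounded away from zero, not knowing $\Psi_1$ multiplies the best asymptotic variance by $(p/n)\tau_2(Q_0/\Delta_1)^2$.

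\subsection{Optimality in ensemble size}

\begin{corollary}
\label{cor:threshold}
Suppose that Conditions~\ref{con:bounded} and \ref{con:gauss} hold for Model~\eqref{eq:model}.

(i) Let $K\ge d$ and $n\le p^{K/(K+1)}$. A uniformly consistent estimator on $\cP_\delta$ exists if and only if $\lambda_{\min}(\cI_K)\to\infty$. In that case $\hat\beta_K$ is efficient.

(ii) Suppose that, for a fixed $k\ge d$, $\|\Delta_k^{-1}\|=O(1)$ and $\Delta_j=0$ for $d\le j<k$. A uniformly consistent estimator on $\cP_\delta$ exists if and only if
\[
n/p^{1-1/k}\to\infty .
\]
In that case $\hat\beta_k$ is efficient, and its rate of convergence is $p^{-1/2}(p/n)^{k/2}$.
\end{corollary}

We call the design nondegenerate if $\|\Delta_d^{-1}\|=O(1)$, which is the case $k=d$. For such designs, one unknown variance component can be handled by any diverging ensemble, two require $n\gg p^{1/2}$, and three require $n\gg p^{2/3}$. Conditions~\ref{con:bounded} and \ref{con:gauss} are assumed in the following examples.

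\begin{example}[Heteroscedastic errors]
Let $m=1$, $J=\{1\}$ and $\Sigma=\diag(\sigma_1^2,\dots,\sigma_p^2)$. Then $\Delta_1/\tau_1$ is the covariance of $x_i^2/\sigma_i^2$ and $\sigma_i^2$ when $i$ is drawn with probability proportional to $\sigma_i^2$. In Example~2 of \citet{QCC26}, where prewhitening does harm, this covariance is positive unless all $\sigma_i$ are equal. If it stays away from zero and $n\to\infty$, the optimal rate without the ratio is $n^{-1/2}$. In their Example~3, where prewhitening helps, $x_i^2=\sigma_i^2$ and every $\Delta_j$ vanishes. No ensemble of size $n\le p^{1-\epsilon}$ can then replace the ratio.
\end{example}

\begin{example}[One mode of variability]
Let $m=1$, $J=\{1\}$ and $\Sigma=I_p+\rho ee^T$, with a unit vector $e$ and a fixed $\rho>0$. Then $\Delta_1=\rho(e^TX)^2/p+O(1/p)$. If $(e^TX)^2/p$ stays away from zero, $\beta$ is estimable at the rate $n^{-1/2}$, however slowly $n$ diverges.
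\end{example}

\begin{example}[An additional white noise component]
For $J=\{0,1\}$, we have $\Delta_2=X^Tf(\Sigma)X/p$, where $f$ is the monic orthogonal polynomial of degree two for the spectral distribution of $\Sigma$. If $\Delta_2^{-1}$ is bounded, then $n\gg p^{1/2}$ is necessary and sufficient, and the optimal rate is $p^{1/2}/n$.
\end{example}

\section{Extension for non-Gaussian errors}
\label{sec:nongauss}

For the limit law of the estimator, normality can be replaced by a cumulant condition of the type used by \citet{Bri81}. It makes no reference to spatial locations.

\begin{condition}
\label{con:cum}
(i) For each $r\ge3$ there is a constant $c_r$ such that, for both $\xi=v_1$ and $\xi=\vecc\cE$,
\[
\max_{i_1}\sum_{i_2,\dots,i_r}|\cum(\xi_{i_1},\dots,\xi_{i_r})|\le c_r;
\]
and (ii) the rows of $X$ satisfy $\max_i\|X_i\|^2=o(p)$.
\end{condition}

\begin{theorem}
\label{thm:nongauss}
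Theorem~\ref{thm:estimator} remains true, with the same $\cI_K$ and $\hat\cI_K$, if Condition~\ref{con:gauss} is replaced by Condition~\ref{con:cum}.
\end{theorem}

For total least squares, skewness and kurtosis alter the asymptotic covariance matrix \citep[Theorem~5]{QCC26}. Here they do not. The leading error comes from inner products that involve the runs, and these are asymptotically Gaussian. We make no efficiency claim for non-Gaussian errors.

\appendix

\section{Useful lemmas on Gaussian Gram matrices}
\label{app:lemmas}

This appendix and Appendix~\ref{app:fisher} use the setting of Theorem~\ref{thm:fisher}. All bounds hold for large $p$, uniformly over the parameters allowed there. Let $N=n+m+1\asymp n$. The rows $\zeta_i\in\mathbb{R}^N$ of $(W,V)$ are independent, with
\[
\zeta_i\sim N(a_i,C_i),\qquad a_i=(\mu_i^T,0)^T,\qquad C_i=\diag(\Phi_i,\lambda_iI_n),\qquad S=\sum_{i=1}^p\zeta_i\zeta_i^T .
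\]
Let $\bS$ be the space of symmetric $N\times N$ matrices, with $\langle A,B\rangle=\tr(AB)$. Its tensor powers carry the induced inner product, whose norm is again written $\|\cdot\|_F$. The covariance operator $\cV$ of $S$ satisfies
\begin{equation}
\label{eq:V}
\langle\Theta,\cV\Theta\rangle=\sum_{i=1}^p\{2\tr(C_i\Theta C_i\Theta)+4a_i^T\Theta C_i\Theta a_i\}\asymp p\|\Theta\|_F^2\qquad(\Theta\in\bS).
\end{equation}
Below, $h$ is a smooth function on $\bS$ with compact support, $\nabla^rh$ is its tensor of $r$th derivatives, and $\|h\|_2^2=Eh(S)^2$.

We use the following fact repeatedly. If $T_1,\dots,T_r$ are independent random linear maps with $E\|T_kx\|^2\le\alpha_k\|x\|^2$ for all $x$, then
\begin{equation}
\label{eq:tensor}
E\|(T_1\otimes\cdots\otimes T_r)A\|_F^2\le\alpha_1\cdots\alpha_r\|A\|_F^2 .
\end{equation}
Indeed, the expectation of $\bigotimes_kT_k^TT_k$ is $\bigotimes_kE(T_k^TT_k)$.

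\begin{lemma}
\label{lem:inverse}
Fix $\eta>0$, and let $Y$ consist of $p'\ge\eta p$ given rows of $(W,V)$. Then $E\|(Y^TY)^{-1}\|^2\lesssim p^{-2}$.
\end{lemma}

\begin{proof}
For a unit vector $x$, the entries of $Yx$ are independent normal variables with variances in $[1/c,c]$, and $\|E(Yx)\|^2\le cp$. Thus $c\|Yx\|^2$ stochastically dominates $\chi^2_{p'}$. By chi-squared tail bounds, $\|Yx\|^2/p$ lies between two positive constants outside an event whose probability is exponentially small in $p$. A net of the unit sphere with a small fixed mesh has $e^{O(N)}=e^{o(p)}$ points. A union bound over it gives first $\|Y\|^2\lesssim p$ and then $\|(Y^TY)^{-1}\|\lesssim1/p$, outside an event of exponentially small probability.

The reciprocal of the $k$th diagonal entry of $(Y^TY)^{-1}$ is the squared distance from column $k$ to the span of the other columns. Given those columns, column $k$ is Gaussian with covariance matrix at least $I/c$. The squared distance therefore dominates $\chi^2_{p'-N+1}/c$. Hence $E\{\tr(Y^TY)^{-1}\}^4\lesssim(N/p)^4\lesssim1$, and the Cauchy--Schwarz inequality disposes of the exceptional event.
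\end{proof}

The next proof takes one derivative in each of several independent summands. This device is familiar from the study of Fisher information of convolutions; see, for example, \citet{BCG14}.

\begin{lemma}
\label{lem:crude}
Fix $r\ge1$ and $\eta>0$, and let $B$ be a set of at least $\eta p$ rows. Let $A$ be a random element of $\bS^{\otimes r}$ such that $A$ and the rows outside $B$ are jointly independent of the rows in $B$. Then
\[
|E\langle A,\nabla^rh(S)\rangle|\lesssim p^{-r/2}(E\|A\|_F^2)^{1/2}\|h\|_2 .
\]
\end{lemma}

\begin{proof}
Split $B$ into $r$ nearly equal parts. Let $Y$ be the $p'\times N$ matrix formed by one part, and put $G=Y^TY$. For $\Theta\in\bS$, the derivative of $S$ along the vector field $\phi(Y)=YG^{-1}\Theta/2$ equals $\Theta$. We have $\|\phi\|_F^2\le\|G^{-1}\|\|\Theta\|_F^2$. The derivative of $2\phi$ in a direction $Y'$ is
\[
(I-YG^{-1}Y^T)Y'G^{-1}\Theta-YG^{-1}Y'^TYG^{-1}\Theta .
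\]
The two terms are orthogonal. Summing their squared norms over the coordinate directions $Y'$ gives
\[
(p'-N)\|G^{-1}\Theta\|_F^2+\tr(G^{-1})\tr(\Theta G^{-1}\Theta)\le p'\|G^{-1}\|^2\|\Theta\|_F^2 .
\]
By Lemma~\ref{lem:inverse}, both $\phi$ and its Jacobian have mean squared Frobenius norm $\lesssim\|\Theta\|_F^2/p$. The same is true after the rows are standardized, because $C_i$ and $C_i^{-1}$ are bounded. Almost every coordinate line avoids the set where $G$ is singular, so $\phi$ belongs to the Gaussian Sobolev space $W^{1,2}$.

For such a field of a standard Gaussian vector $\xi$, the divergence $\sigma=\xi^T\phi-\operatorname{div}\phi$ satisfies $E(\phi^T\partial f)=E(\sigma f)$ for smooth $f$ with bounded derivatives, and $E\sigma^2\le E\|\phi\|^2+E\|\partial\phi\|_F^2$ \citep[Proposition~1.3.1]{Nua06}. We thus obtain a random linear functional $\sigma(\Theta)$, depending only on $Y$, with $E\sigma(\Theta)^2\lesssim\|\Theta\|_F^2/p$ and
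\[
E\langle\Theta,\nabla f(S)\rangle=E\{\sigma(\Theta)f(S)\}
\]
for every smooth $f$ with compact support. This identity also holds conditionally on all variables other than $Y$. Applying it once in each part gives
\[
E\langle A,\nabla^rh(S)\rangle=E\{(\sigma_1\otimes\cdots\otimes\sigma_r)(A)\,h(S)\}.
\]
The functionals $\sigma_1,\dots,\sigma_r$ and $A$ are independent. The claim follows from \eqref{eq:tensor} and the Cauchy--Schwarz inequality.
\end{proof}

For nonrandom coefficients, the constant can be improved to the one that would hold if $S$ were Gaussian. For a polynomial $P(\Theta)=\sum_{r\ge1}\langle A_r,\Theta^{\otimes r}\rangle$ on $\bS$ with symmetric tensors $A_r$, write
\[
P(\nabla)h=\sum_r\langle A_r,\nabla^rh\rangle,\qquad
\|P\|_{\cV}^2=\sum_rr!\,\|(\cV^{-1/2})^{\otimes r}A_r\|_F^2 .
\]
If $P=\sum_\alpha\pi_\alpha x^\alpha$ in linear coordinates $x$ such that $\langle\Theta,\cV\Theta\rangle=\|x\|^2$, then $\|P\|_{\cV}^2=\sum_\alpha\alpha!\,\pi_\alpha^2$.

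\begin{lemma}
\label{lem:sharp}
Fix $\epsilon>0$ and an integer $r_0$. For large $p$, every such $P$ of degree at most $r_0$ satisfies
\[
|E\{P(\nabla)h(S)\}|\le(1+\epsilon)\|P\|_{\cV}\|h\|_2 .
\]
\end{lemma}

\begin{proof}
Fix an integer $k\ge r_0$. Constants in this proof may depend on $k$.

\emph{Step 1: independent pieces with nearly equal covariance.} Let $\cH=\{i:\|a_i\|^2>(pN)^{1/2}\}$, so that $|\cH|\le c(p/N)^{1/2}$. Write $\xi_i=\zeta_i-a_i$. For $i\in\cH$, represent $\xi_i=\sum_{l=0}^k\xi_{il}$ with independent $\xi_{il}\sim N(0,C_i/(k+1))$. Partition the remaining rows into sets $B_0,\dots,B_k$, and put
\[
s_l=\sum_{i\in B_l}(\zeta_i\zeta_i^T-E\zeta_i\zeta_i^T)+\sum_{i\in\cH}(a_i\xi_{il}^T+\xi_{il}a_i^T)\qquad(1\le l\le k).
\]
The $s_l$ are independent and centred. Let $\cV_l$ be their covariance operators. The partition can be chosen so that
\begin{equation}
\label{eq:balance}
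|B_0|\ge\frac{p}{2(k+1)},\qquad\|\cV_l-\cV/(k+1)\|=o(p).
\end{equation}
To see this, note that the $i$th summand of \eqref{eq:V} is a combination of a bounded number of fixed quadratic forms of bounded norm, because of the block structure of $a_i$ and $C_i$. Its coefficients are $O(1+\|a_i\|^2)$, and their squares sum over $i\notin\cH$ to $O\{p(pN)^{1/2}\}=o(p^2)$. Assign these rows to the $k+1$ sets independently and uniformly, and apply Chebyshev's inequality. The rows in $\cH$ contribute exactly the fraction $1/(k+1)$ of their second terms in \eqref{eq:V}, and their first terms total $O(|\cH|)\|\Theta\|_F^2$. This proves \eqref{eq:balance} for some partition, which we now fix.

\emph{Step 2: integration by parts in one piece.} Let $\partial_l(\Theta)$ be the derivative along the vector field that moves $\zeta_i$ by $C_i\Theta(\zeta_i+a_i)$ for $i\in B_l$ and moves $\xi_{il}$ by $2C_i\Theta a_i/(k+1)$ for $i\in\cH$. Gaussian integration by parts gives
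\begin{equation}
\label{eq:ibp}
E\{\langle\Theta,s_l\rangle f\}=E\{\partial_l(\Theta)f\}
\end{equation}
for smooth $f$ whose derivatives have polynomial growth. Define $T_l\Theta=\partial_l(\Theta)S$. Then $T_l=\cV_l+\cR_l+\cR$, where $\cR_l$ is centred and depends only on the rows in $B_l$, and
\[
\cR\Theta=\frac2{k+1}\sum_{i\in\cH}(C_i\Theta a_i\xi_i^T+\xi_ia_i^T\Theta C_i).
\]
By independence of the rows,
\begin{equation}
\label{eq:Rl}
E\|\cR_l\Theta\|_F^2\lesssim\sum_{i\in B_l}E\|\Theta(2a_i\xi_i^T+\xi_ia_i^T+\xi_i\xi_i^T-C_i)\|_F^2\lesssim pN\|\Theta\|_F^2=o(p^2)\|\Theta\|_F^2 .
\end{equation}
Also $\|\cR\|\lesssim\sum_{i\in\cH}\|a_i\|\|\xi_i\|$. Every fixed $L^r$ norm of $\|\cR\|$ is therefore $\lesssim(N|\cH|p)^{1/2}=o(p)$.

For $l\ne l'$, the second derivative
\[
\partial_l(\Theta)\partial_{l'}(\Theta')S=\frac4{(k+1)^2}\sum_{i\in\cH}C_i(\Theta a_ia_i^T\Theta'+\Theta'a_ia_i^T\Theta)C_i=:\cK(\Theta\otimes\Theta')
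\]
is nonrandom. Hence derivatives of $S$ in three distinct pieces vanish. Up to symmetrization and a constant, each summand is the tensor square of the map $\Theta\mapsto C_i\Theta a_i$. As a linear map on $\bS^{\otimes2}$, $\cK$ therefore has norm $\lesssim\sum_i\|a_i\|^2\lesssim p$.

\emph{Step 3: several pieces.} Fix $1\le l_1<\dots<l_r\le k$ and let $A'=(\cV_{l_1}^{-1}\otimes\cdots\otimes\cV_{l_r}^{-1})A_r$. Then $\|A'\|_F\lesssim p^{-r}\|A_r\|_F$. Since $\partial_l$ does not act on $s_{l'}$ for $l'\ne l$, we may apply \eqref{eq:ibp} $r$ times. By the chain rule,
\[
E\{\langle A',s_{l_1}\otimes\cdots\otimes s_{l_r}\rangle h(S)\}
=E\langle(T_{l_1}\otimes\cdots\otimes T_{l_r})A',\nabla^rh(S)\rangle+\sum_{\mathcal M}E\langle A_{\mathcal M},\nabla^{r-|\mathcal M|}h(S)\rangle .
\]
Here $\mathcal M$ ranges over the nonempty collections of disjoint pairs in $\{1,\dots,r\}$. The tensor $A_{\mathcal M}$ is obtained from $A'$ by applying $\cK$ to each pair of factors in $\mathcal M$ and the corresponding $T_l$ to each remaining factor.

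Expand each $T_l$ as $\cV_l+\cR_l+\cR$, condition on $\cR$, and use \eqref{eq:tensor} with \eqref{eq:Rl}. This gives
\[
E\|(T_{l_1}\otimes\cdots\otimes T_{l_r})A'-A_r\|_F^2=o(1)\|A_r\|_F^2,\qquad
E\|A_{\mathcal M}\|_F^2\lesssim p^{-2|\mathcal M|}\|A_r\|_F^2 .
\]
None of these tensors involves the rows in $B_0$. Lemma~\ref{lem:crude} with $B=B_0$ yields
\begin{equation}
\label{eq:approx}
\big|E\langle A_r,\nabla^rh(S)\rangle-E\{\langle A',s_{l_1}\otimes\cdots\otimes s_{l_r}\rangle h(S)\}\big|\le o(1)\,p^{-r/2}\|A_r\|_F\|h\|_2 .
\end{equation}

\emph{Step 4: averaging.} By \eqref{eq:V}, $p^{-r/2}\|A_r\|_F\lesssim\|P\|_{\cV}$. Averaging \eqref{eq:approx} over the pieces and summing over $r$ gives $E\{P(\nabla)h(S)\}=E\{Uh(S)\}+o(1)\|P\|_{\cV}\|h\|_2$, where
\[
U=\sum_r\binom kr^{-1}\sum_{l_1<\dots<l_r}\langle A_r,\cV_{l_1}^{-1}s_{l_1}\otimes\cdots\otimes\cV_{l_r}^{-1}s_{l_r}\rangle .
\]
The summands of $U$ are orthogonal. By \eqref{eq:balance}, the covariance operator $\cV_l^{-1}$ of $\cV_l^{-1}s_l$ is at most $(k+2)\cV^{-1}$ for large $p$. Therefore
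\[
EU^2\le\sum_r\frac{(k+2)^r}{(k)_r}\,r!\,\|(\cV^{-1/2})^{\otimes r}A_r\|_F^2 .
\]
It remains to choose $k$ so large that $(k+2)^r/(k)_r\le1+\epsilon$ for all $r\le r_0$.
\end{proof}

\section{Proof of Theorems \ref{thm:estimator} and \ref{thm:nongauss}}

\begin{lemma}
\label{lem:clt}
Suppose that Condition~\ref{con:bounded} and either Condition~\ref{con:gauss} or Condition~\ref{con:cum} hold, and that $n\to\infty$. Then $\hat M_0-M_0=O_P(p^{-1/2})$, and $\hat\tau_j-\tau_j=O_P\{(p\omega_j)^{-1/2}\}$ for each fixed $j\ge1$. Moreover, the matrices
\[
G_j=\omega_j^{1/2}\Gamma^{-1/2}(\hat M_j-M_j)\Gamma^{-1/2}\qquad(1\le j\le K)
\]
converge jointly in distribution to independent symmetric matrices. In each limit matrix, the entries on and above the diagonal are independent and centred normal, with variance two on the diagonal and one off it.
\end{lemma}

\begin{proof}
Let $\xi$ be $v_1$ or $\vecc\cE$. Under Condition~\ref{con:cum}, the arithmetic-geometric mean inequality gives, for $r\ge3$,
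\begin{equation}
\label{eq:cum}
|\cum_r(a^T\xi)|\le c_r\sum_i|a_i|^r\le c_r\|a\|^2\max_i|a_i|^{r-2}.
\end{equation}
In the Gaussian case these cumulants vanish. In both cases, for nonrandom $a$ and $A$ and fixed $r$,
\begin{equation}
\label{eq:moments}
E|a^T\xi|^r\lesssim\|a\|^r,\qquad\var(\xi^TA\xi)\lesssim\|A\|_F^2 .
\end{equation}
For the second bound, the fourth cumulant term is at most $c_4\|A\|_F^2$, because $2|A_{ij}A_{kl}|\le A_{ij}^2+A_{kl}^2$. It follows that
\begin{equation}
\label{eq:W}
W^T\Sigma^jW/p=M_j+O_P(p^{-1/2})\qquad(j\ge0).
\end{equation}

Let $U_i=v_iv_i^T-\Sigma$. By \eqref{eq:moments}, $E\{\tr(AU_i)\}^2\lesssim\|A\|_F^2$, and hence $E\|U_iA\|_F^2\lesssim p\|A\|_F^2$. Substituting $v_iv_i^T=\Sigma+U_i$ expresses $\hat\Sigma_j-\Sigma^j$ as a finite sum of terms
\[
T=\frac1{(n)_s}\sum\nolimits^*A_0U_{i_1}A_1\cdots U_{i_s}A_s\qquad(1\le s\le j),
\]
where the $A_k$ are powers of $\Sigma$. Summands with different index sets are orthogonal. Integrating out $U_1,\dots,U_s$ in turn gives, for nonrandom $A$,
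\begin{equation}
\label{eq:hoeffding}
E\{\tr(AT)\}^2\le\frac{s!}{(n)_s}E\{\tr(AA_0U_1A_1\cdots U_sA_s)\}^2\lesssim\frac{p^{s-1}}{n^s}\|A\|_F^2\asymp\frac{\|A\|_F^2}{\omega_s}.
\end{equation}
The choice $A=I_p/p$ proves the claim on $\hat\tau_j$.

For the limit law, put $F=p^{-1/2}W\Gamma^{-1/2}$ and condition on $W$. By \eqref{eq:W}, it suffices to treat nonrandom $F$ with $\|F\|=O(1)$ and $F^T\Sigma F\to I$. Under Condition~\ref{con:cum} we may also assume that the largest absolute entry of $F$ tends to zero, since the errors have bounded fourth moments. Now $\omega_j=o(p)$, and $\omega_j=o(\omega_s)$ for $s<j$. Hence \eqref{eq:W} and \eqref{eq:hoeffding} show that it suffices to prove the limit law for
\[
\tilde G_j=n^{-j/2}\sum\nolimits^*f_{i_1\dots i_j},\qquad f_{i_1\dots i_j}=(p\tau_2)^{-(j-1)/2}F^TU_{i_1}\cdots U_{i_j}F .
\]

Let $\gamma_i=F^Tv_i$ and $\eta_{ik}=v_i^Tv_k/(p\tau_2)^{1/2}$. By \eqref{eq:moments}, a bilinear form $v_i^TAv_k$ with $i\ne k$ and $\|A\|\lesssim1$ is $O(p^{1/2})$ in every $L^r$. Expanding each $U_i$ therefore gives, in every $L^r$,
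\[
f_i=\gamma_i\gamma_i^T-I+o(1),\qquad
f_{i_1\dots i_j}=\gamma_{i_1}\eta_{i_1i_2}\cdots\eta_{i_{j-1}i_j}\gamma_{i_j}^T+o(1)\quad(j\ge2).
\]
Any fixed finite collection of the $\gamma_i$ and the $\eta_{ik}$, $k<i$, converges to independent standard normal variables. Indeed, given $v_1,\dots,v_{i-1}$, the new variables are $\tilde F^Tv_i$, where $\tilde F$ has the columns of $F$ and the vectors $v_k/(p\tau_2)^{1/2}$, $k<i$. We have $\tilde F^T\Sigma\tilde F\to I$ in probability by \eqref{eq:moments}, and the higher conditional cumulants tend to zero in probability by \eqref{eq:cum}. Induction on $i$ gives the assertion. All joint moments converge as well, because moments of every order are bounded.

Consider a mixed moment of entries of $\tilde G_{j_1},\dots,\tilde G_{j_r}$. Expand it, and view each index tuple as a path with distinct vertices. A term in which some index occurs only once has expectation zero. Terms in which every index occurs at least twice, and some index at least three times, contribute $O(n^{-1/2})$ in total. Each pattern in which every index occurs exactly twice has total weight tending to one, and its expectation converges to the one computed with independent normal $\gamma_i$ and $\eta_{ik}$.

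That expectation is zero unless every edge is used twice. Each vertex lies on exactly two paths, so two paths that share an edge must then share the adjacent edges too. They therefore coincide up to reversal. The paths with one vertex are consequently paired among themselves. A pair of equal length contributes $\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$ for the entries $(a,b)$ and $(a',b')$, and the contributions of different pairs multiply. This is Wick's formula for the stated Gaussian limit, so the method of moments completes the proof.
\end{proof}

We now prove the two theorems together. The $\Delta_j$ are bounded, so $\|\cI_K\|\lesssim\omega_d\lesssim n$. Hence $\omega_d\to\infty$ and $n\to\infty$. By Lemma~\ref{lem:clt}, $\hat\tau_2/\tau_2\to1$ and $\hat M_1-\Gamma\to0$ in probability.

The entries of $\cT$ have orders at most $2d-1$, and $p\omega_{2d-1}\asymp\omega_{d-1}\omega_d\to\infty$. Thus $\cT$ is estimated consistently. Since also $p\omega_{j+d}\asymp\omega_j\omega_d$, equations \eqref{eq:c} give
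\[
\hat c_{ji}-c_{ji}=O_P\{(\omega_j\omega_d)^{-1/2}\}=o_P(\omega_j^{-1/2})\qquad(d\le j\le K).
\]
For $i<d\le j$, we have $\hat M_i=O_P(1)$ and $\hat M_i-M_i=o_P(\omega_j^{-1/2})$. Therefore
\begin{equation}
\label{eq:Dhat}
\omega_j^{1/2}\Gamma^{-1/2}(\hat D_j-D_j)\Gamma^{-1/2}=G_j+o_P(1).
\end{equation}

Stack the matrices $\hat\omega_j^{1/2}\hat M_1^{-1/2}\hat D_j$, $d\le j\le K$, vertically. Let $\hat A$ be the first $m$ columns of the result, and let $\hat e$ be its product with $b$. Then $H_{zz}=\hat A^T\hat A$ and $\hat\beta_K-\beta=(\hat A^T\hat A)^{-1}\hat A^T\hat e$. Let $A$ be the stack of the blocks $\omega_j^{1/2}\Gamma^{-1/2}\cB^T\Delta_j$, and let $e$ be the stack of the vectors $G_j\Gamma^{1/2}b$. By \eqref{eq:Dhat} and $D_jb=0$,
\[
\hat A=\{I+o_P(1)\}\{A+O_P(1)\},\qquad\hat e=e+o_P(1),\qquad A^TA=(b^T\Gamma b)\cI_K .
\]
The matrix $U=A(A^TA)^{-1/2}$ has orthonormal columns. Since $\lambda_{\min}(\cI_K)\to\infty$, we have $\hat A(A^TA)^{-1/2}=U+o_P(1)$. Hence
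\[
(A^TA)^{-1/2}H_{zz}(A^TA)^{-1/2}=I_m+o_P(1),\qquad(A^TA)^{1/2}(\hat\beta_K-\beta)=U^Te+o_P(1).
\]
Along any subsequence on which $U$, $\Gamma$ and $b$ converge, the blocks of $e$ are asymptotically independent and normal, with covariance matrix $(b^T\Gamma b)I+\Gamma^{1/2}bb^T\Gamma^{1/2}$. Every block of $U$ is orthogonal to $\Gamma^{1/2}b$, because $\cB b=0$. Thus $U^Te/(b^T\Gamma b)^{1/2}$ converges to $N(0,I_m)$, which is the first assertion. The second follows since $\hat b^T\hat M_1\hat b/(b^T\Gamma b)\to1$ in probability. \qed

\section{Proof of Theorem \ref{thm:fisher}}
\label{app:fisher}

The score of $S$ is the conditional expectation, given $S$, of the score of $(W,V)$. Smooth functions with compact support are dense in $L^2$ of the law of $S$. Hence
\begin{equation}
\label{eq:dual}
\cF(t)^{1/2}=\sup_{\|h\|_2\le1}\Big|\frac{d}{dt}Eh(S)\Big| .
\end{equation}
We write the derivative as a differential operator with constant coefficients plus a remainder. Lemma~\ref{lem:sharp} handles the first part and Lemma~\ref{lem:crude} the second.

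For a homogeneous polynomial $P$ of degree $r$ on $\bS$, let $[P]$ be the Frobenius norm of its symmetric coefficient tensor. Symmetrization is an orthogonal projection, so $[P]$ is at most the norm of any tensor in $(\mathbb{R}^{N\times N})^{\otimes r}$ that represents $P$. Together with \eqref{eq:V}, this gives
\begin{equation}
\label{eq:word}
[\tr(B_1\Theta B_2\Theta\cdots B_r\Theta)]\le\prod_{k=1}^r\|B_k\|_F,\qquad\|P\|_{\cV}\lesssim p^{-r/2}[P].
\end{equation}
We have $\|C_i\|_F\lesssim N^{1/2}$ and $\|\dot C_i\|_F\lesssim1$. The numbers $w_i=1+\|a_i\|^2+\|\dot a_i\|^2$ satisfy $\sum_iw_i\lesssim p$.

\emph{Step 1: expansion of the derivative.} Fix a row and suppress its index. To a polynomial $f(\zeta,\Theta)$ associate the number $E\{f(\zeta,\nabla)h(S)\}$, where $\nabla$ acts on $h$ only. The gradient of $h(S)$ in $\zeta$ is $2\nabla h(S)\zeta$. For a Gaussian vector, the derivative in $t$ of $E\phi(\zeta)$ is $E\{\dot a^T\partial\phi+\tr(\dot C\partial^2\phi)/2\}$. Thus the contribution of this row to $dEh(S)/dt$ is the number associated with
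\begin{equation}
\label{eq:start}
\tr(\dot C\Theta)+2\dot a^T\Theta\zeta+2\tr(\Theta\dot C\Theta\zeta\zeta^T).
\end{equation}
Let $L=2C\Theta$. By Stein's identity, the associated number is unchanged by the replacements
\[
\zeta\ \to\ a+L\zeta,\qquad\zeta\zeta^T\ \to\ C+a\zeta^T+L\zeta\zeta^T,
\]
provided that the remaining factors depend only on $\Theta$. Iterating them, we may replace $\zeta$ by $\sum_{s\le K}L^sa+L^{K+1}\zeta$, and $\zeta\zeta^T$ by
\[
\sum_{s<K}L^sC+\sum_{s+s'<K}L^sa(L^{s'}a)^T+\sum_{s<K}L^sa(L^{K-s}\zeta)^T+L^K\zeta\zeta^T,
\]
where $s,s'\ge0$. Substituting in \eqref{eq:start} and summing over the rows gives
\begin{equation}
\label{eq:expansion}
\frac d{dt}Eh(S)=\sum_{j=0}^KE\{\kappa_j(\nabla)h(S)\}+\sum_{i=1}^pE\{\rho_i(\zeta_i,\nabla)h(S)\},
\end{equation}
where
\begin{align*}
\kappa_j&=\sum_{i=1}^p\Big\{2\dot a_i^T\Theta L_i^ja_i+\tr(\dot C_i\Theta L_i^j)+2\sum_{s+s'=j-1}(L_i^{s'}a_i)^T\Theta\dot C_i\Theta L_i^sa_i\Big\},\\
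\rho_i&=2\dot a_i^T\Theta L_i^{K+1}\zeta_i+2\sum_{s<K}(L_i^{K-s}\zeta_i)^T\Theta\dot C_i\Theta L_i^sa_i+2\zeta_i^T\Theta\dot C_i\Theta L_i^K\zeta_i .
\end{align*}
In $\Theta$, the polynomial $\kappa_j$ is homogeneous of degree $j+1$, and $\rho_i$ is homogeneous of degree $K+2$.

\emph{Step 2: the remainder.} Use \eqref{eq:word}, with $E\zeta_i\zeta_i^T=C_i+a_ia_i^T$ and $E\|\zeta_i\|^4\lesssim(w_i+N)^2$. This gives
\[
[E\rho_i]\lesssim w_iN^{(K+1)/2},\qquad E[\rho_i]^2\lesssim(w_i^2+w_iN)N^{K+1}.
\]
Divide the rows into two halves. The $\rho_i$ are independent, so for either half,
\[
E\Big[\sum_i\rho_i\Big]^2\le\Big(\sum_i[E\rho_i]\Big)^2+\sum_iE[\rho_i]^2\lesssim p^2N^{K+1}.
\]
Apply Lemma~\ref{lem:crude}, with $B$ equal to the other half. The last sum in \eqref{eq:expansion} is then, in absolute value,
\begin{equation}
\label{eq:remainder}
\lesssim p^{-(K+2)/2}\,pN^{(K+1)/2}\|h\|_2\asymp\omega_{K+1}^{1/2}\|h\|_2 .
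\end{equation}

\emph{Step 3: the leading polynomials.} Partition $\Theta$ into blocks $\Theta_{ww}$, $\Theta_{wv}$ and $\Theta_{vv}$ according to $(W,V)$. Let $\vartheta_1,\dots,\vartheta_n$ be the columns of $\Theta_{wv}$, and let $\vartheta_{kl}$ be the entries of $\Theta_{vv}$. Then \eqref{eq:V} becomes
\begin{equation}
\label{eq:Vblocks}
\langle\Theta,\cV\Theta\rangle=\var\{\tr(\Theta_{ww}W^TW)\}+4p\sum_k\vartheta_k^T\Gamma\vartheta_k+2p\tau_2\|\Theta_{vv}\|_F^2 .
\end{equation}
Since $\kappa_0=p\tr(\dot M_0\Theta_{ww})$, we obtain $\|\kappa_0\|_{\cV}^2=\cF_0$.

Let $j\ge1$. In the first two terms of $\kappa_j$, split each factor $C_i$ as $\diag(\Phi_i,0)+\diag(0,\lambda_iI_n)$. Because $pM_j=\sum_i\lambda_i^j(\mu_i\mu_i^T+\Phi_i)$, choosing the second summand in every factor gives
\[
2^jp\tr(\dot M_j\Theta_{wv}\Theta_{vv}^{j-1}\Theta_{wv}^T)
=2^jp\sum_{k_1,\dots,k_j}(\vartheta_{k_1}^T\dot M_j\vartheta_{k_j})\,\vartheta_{k_1k_2}\cdots\vartheta_{k_{j-1}k_j}.
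\]
Let $P_j$ be the part of this sum in which the indices are distinct. There are at most $j^2n^{j-1}$ other tuples. They correspond to orthogonal coefficient tensors before symmetrization, and $\|\dot M_j\|_F\lesssim1$. Their total therefore has $[\,\cdot\,]\lesssim pN^{(j-1)/2}$.

Every other term of $\kappa_j$, including those of the third type, has at most $j-1$ factors $C_i$ or $\diag(0,\lambda_iI_n)$. By \eqref{eq:word}, such terms contribute $\lesssim w_iN^{(j-1)/2}$ for row $i$. Hence
\begin{equation}
\label{eq:lower-order}
\|\kappa_j-P_j\|_{\cV}\lesssim p^{-(j+1)/2}\,pN^{(j-1)/2}\lesssim1 .
\end{equation}

By \eqref{eq:Vblocks}, the entries of $x_k=2p^{1/2}\Gamma^{1/2}\vartheta_k$ and the variables $y_{kl}=2(p\tau_2)^{1/2}\vartheta_{kl}$, $k<l$, are part of an orthonormal coordinate system for $\cV$. With $F_j=\Gamma^{-1/2}\dot M_j\Gamma^{-1/2}$ and $y_{lk}=y_{kl}$,
\[
P_j=\tfrac12(p\tau_2)^{-(j-1)/2}\sum\nolimits^*(x_{k_1}^TF_jx_{k_j})\,y_{k_1k_2}\cdots y_{k_{j-1}k_j}.
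\]
For $j=1$, this gives $\|P_1\|_{\cV}^2=n\|F_1\|_F^2/2=\cF_1$. For $j\ge2$, every monomial is square-free and occurs exactly twice, once for a path and once for its reversal. So
\[
\|P_j\|_{\cV}^2=\frac{(n)_j}{2(p\tau_2)^{j-1}}\|F_j\|_F^2\le\cF_j .
\]

Homogeneous polynomials of different degrees are orthogonal for $\|\cdot\|_{\cV}$. With \eqref{eq:lower-order}, this yields
\[
\Big\|\sum_{j=0}^K\kappa_j\Big\|_{\cV}\le\Big(\sum_{j=0}^K\cF_j\Big)^{1/2}+O(1).
\]
Lemma~\ref{lem:sharp}, \eqref{eq:dual}, \eqref{eq:expansion} and \eqref{eq:remainder} now give
\[
\cF(t)^{1/2}\le(1+\epsilon)\Big(\sum_{j=0}^K\cF_j\Big)^{1/2}+O(1+\omega_{K+1}^{1/2}).
\]
Squaring and adjusting $\epsilon$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:optimal} and Corollaries \ref{cor:known} and \ref{cor:threshold}}

\emph{Information along the family.} Fix a unit vector $e\in\mathbb{R}^m$ and take $\theta=te$ with $|t|\le\delta_0$. In the eigenbasis of $\Sigma$, the rows of $W$ are independent, with means $\cB_\theta^TX_i$ and covariance matrices $\sum_l\lambda_i^l\Psi_{l,\theta}$. Theorem~\ref{thm:fisher} applies uniformly in $t$, with a larger constant $c$. By \eqref{eq:D} and \eqref{eq:Psi}, $\dot M_j=0$ for $j<d$, and
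\[
\dot M_j=g(\cB_\theta^T\Delta_je)^T+(\cB_\theta^T\Delta_je)g^T\qquad(j\ge d).
\]
We have $g^T\Gamma^{-1}g=1/(b^T\Gamma b)$ and $\cB\Gamma^{-1}g=0$. At $t=0$, therefore,
\[
\cF_j=\frac{\omega_j\,e^T\Delta_j\cB\Gamma^{-1}\cB^T\Delta_je}{b^T\Gamma b}\asymp\omega_j\|\Delta_je\|^2 .
\]
For general $t$, both $\cB_\theta$ and $\Gamma$ change by $O(|t|)$, so $\cF_j$ changes by $O(|t|)\,\omega_j\|\Delta_je\|^2$. Thus
\begin{equation}
\label{eq:path}
\cF(t)\le(1+\epsilon)\{1+O(|t|)\}\,e^T\cI_Ke+C_0(1+\omega_{K+1}).
\end{equation}

\emph{Reduction to the Gram matrix.} Let $\psi(t)=\ell^T\beta_{te}$, so that $\dot\psi(t)=\ell^Te/(1+tg_z^Te)^2$. Given an estimator $\tilde\beta$ and $0<t_0\le\delta_0$, let $T$ be the projection of $\ell^T\tilde\beta$ onto the interval $\psi([-t_0,t_0])$. For $|t|\le t_0$, the projection does not increase the error.

Let $\bar T$ be the average of $T(OW,OV)$ over the Haar distribution of $O$. It is rotation invariant, and hence a function of $S$. By Jensen's inequality, its mean squared error at $t$ is at most $\sup_OE_{te,O}\{T-\psi(t)\}^2$. The prior density $\varpi(t)=t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ on $[-t_0,t_0]$ has Fisher information $\pi^2/t_0^2$. The van Trees inequality \citep{GL95}, applied to $\bar T$, gives
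\begin{equation}
\label{eq:vantrees}
\sup_{|t|\le t_0}\sup_OE_{te,O}\{T-\psi(t)\}^2\ge\frac{(\int\dot\psi\,\varpi\,dt)^2}{\int\cF\,\varpi\,dt+\pi^2/t_0^2}.
\end{equation}

\emph{Proof of Theorem~\ref{thm:optimal}(i).} Take $e$ proportional to $\cI_K^{-1}\ell$, and $t_0=u/(e^T\cI_Ke)^{1/2}$, which tends to zero. Let $\sigma^2=\ell^T\cI_K^{-1}\ell=(\ell^Te)^2/(e^T\cI_Ke)$. The interval $\psi([-t_0,t_0])$ has length $2u\sigma\{1+o(1)\}$. For large $p$, $\{T-\psi(t)\}^2/\sigma^2$ is therefore at most the truncated loss in $r_u$. By \eqref{eq:path} and \eqref{eq:vantrees},
\[
r_u(\tilde\beta)\ge\frac{1+o(1)}{1+\epsilon+\pi^2/u^2},
\]
uniformly in $\tilde\beta$. Letting $\epsilon\to0$ gives the lower bound.

For the upper bound, let $\Gamma_\theta$ and $b_\theta$ be the values of $\Gamma$ and $b$ under $P_{\theta,O}$. The matrix \eqref{eq:I} at this law is
\begin{equation}
\label{eq:Itheta}
\cI_{K,\theta}=\frac1{b_\theta^T\Gamma_\theta b_\theta}\,R_\theta^T\Big(\sum_{j=d}^K\omega_j\Delta_j\cB_\theta\Gamma_\theta^{-1}\cB_\theta^T\Delta_j\Big)R_\theta .
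\end{equation}
If $\theta^T\cI_K\theta\le u^2$, then $\theta\to0$, and $\cI_{K,\theta}$ lies between $\{1\pm o(1)\}R_\theta^T\cI_KR_\theta$ in the positive semidefinite order. Moreover,
\[
\cI_K^{1/2}R_\theta\cI_K^{-1/2}=I_m+(\cI_K^{1/2}\theta)(\cI_K^{-1/2}g_z)^T\to I_m .
\]
Hence $\cI_K^{-1/2}\cI_{K,\theta}\cI_K^{-1/2}\to I_m$. Apply Theorem~\ref{thm:estimator} along an arbitrary sequence $(\theta,O)$ in this set. It shows that $\ell^T(\hat\beta_K-\beta_\theta)/\sigma$ converges to $N(0,1)$. The loss is bounded and continuous, so $\limsup r_u(\hat\beta_K)\le1$.

\emph{Proof of Theorem~\ref{thm:optimal}(ii).} By \eqref{eq:Itheta}, $\lambda_{\min}(\cI_{K,\theta})\asymp\lambda_{\min}(\cI_K)$ for $\|\theta\|\le\delta_0$. The first assertion thus follows from Theorem~\ref{thm:estimator}.

For the second, pass to a subsequence on which $\lambda_{\min}(\cI_K)+\omega_{K+1}$ is bounded. Let $e=\ell$ be a unit eigenvector for $\lambda_{\min}(\cI_K)$, and let $t_0=\delta$. Then $\dot\psi\ge4/9$, and $\cF(t)$ is bounded by \eqref{eq:path}. The right side of \eqref{eq:vantrees} therefore stays away from zero. Since $|T-\psi(t)|$ is bounded, uniform consistency of $\tilde\beta$ would make the left side tend to zero, a contradiction. \qed

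\medskip
\emph{Proof of Corollary~\ref{cor:known}.} Write $\Psi=\Psi_1$ and $G=\cB^TQ_1\cB$, so that $\Gamma=G+\tau_2\Psi$, $Gb=0$ and $g=\Psi b/(b^T\Psi b)$. The columns of $\Gamma^{-1/2}\cB^T$ span the orthogonal complement of $\Gamma^{1/2}b$. Hence
\[
\cB^T(\cB\Gamma^{-1}\cB^T)^{-1}\cB=\Gamma-\Gamma bb^T\Gamma/(b^T\Gamma b).
\]
The upper left $m\times m$ block of this identity gives
\begin{equation}
\label{eq:Omega}
\Omega^{-1}=Q_0\cB\Gamma^{-1}\cB^TQ_0/(b^T\Psi b).
\end{equation}

Take $\theta=te$ with $\Psi$ fixed. At $t=0$ we have $\dot M_0=gx^T+xg^T$, where $x=\cB^TQ_0e$. The covariance operator of $W^TW$ is
\[
\cV_0\Theta=2p(\tau_2\Psi\Theta\Psi+\Psi\Theta G+G\Theta\Psi).
\]
Put $f=\Gamma^{-1}x/(b^T\Psi b)$ and $\Theta_e=(bf^T+fb^T)/2$. Then $\cV_0\Theta_e=p(\Psi bf^T\Gamma+\Gamma fb^T\Psi)=p\dot M_0$. Consequently,
\[
\cF_0=\langle\Theta_e,\cV_0\Theta_e\rangle=p\,b^T\dot M_0f=p\,x^Tf=p\,e^T\Omega^{-1}e\asymp p .
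\]
For general $t$, $\cF_0$ changes by $O(|t|p)$. Theorem~\ref{thm:fisher} with $K=0$ has the remainder $C_0(1+n)=o(p)$. The lower bound now follows from \eqref{eq:vantrees} exactly as in Theorem~\ref{thm:optimal}(i).

The unprewhitened estimator is obtained from the eigenvector for the smallest generalized eigenvalue of the pair $(\hat M_0,\Psi)$. At $M_0$ this eigenvalue is $\tau_1$, its eigenvector is $b$, and it is separated from the others because $Q_0^{-1}$ is bounded. The estimator is thus a smooth function of $\hat M_0$ near $M_0$. Differentiating $(M-\lambda\Psi)b=0$ gives
\[
\cB^TQ_0\,d\beta=(dM)b-(d\lambda)\Psi b .
\]
Multiplying by $f^T$, and using $f^T\Psi b=0$ and \eqref{eq:Omega}, we get $e^T\Omega^{-1}d\beta=\langle\Theta_e,dM\rangle$. The variable $p\langle\Theta_e,\hat M_0-M_0\rangle$ is a centred Gaussian quadratic form. Its variance is $p\,e^T\Omega^{-1}e$, and each of its higher cumulants is $O(p)$. By the delta method, the estimator is asymptotically normal with covariance matrix $\Omega/p$. This argument applies along every sequence in the local family, which gives the upper bound. \qed

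\medskip
\emph{Proof of Corollary~\ref{cor:threshold}.} In (i), $\omega_{K+1}=O(1)$, so the claims are those of Theorem~\ref{thm:optimal}. In (ii), take $K=k$. Every eigenvalue of $\cI_k$ is then of order $\omega_k\asymp n^k/p^{k-1}$, and $\omega_{k+1}=o(\omega_k)$. Since $\omega_k\to\infty$ if and only if $n/p^{1-1/k}\to\infty$, Theorems~\ref{thm:estimator} and \ref{thm:optimal} give the result. \qed

\end{document}
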